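\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\lam}{\lambda}
\newcommand{\lbar}{\bar\lambda}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\title{On the sharp form of the spectral whole-cube bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samorodnitsky bounded the size of a binary code of distance $d$ by $2d\,|B|/m$, where $B\subseteq\cube$ is connected and $m$ is the multiplicity of a sufficiently large eigenvalue of $B$. He left open whether some $B$ gives a better rate bound than Hamming balls do. We show that $B$ need not be connected and that the $m$ eigenvalues need not coincide. For fixed relative distance in $(0,\frac12)$ and large $n$, we replace $2d$ by an exponentially small factor, uniformly in $B$. The main step is a Faber-Krahn-type inequality for higher eigenvalues, which is sharp in the exponent and settles the open question in the negative. It also implies that a ball of radius at most $n/2$ maximizes every eigenvalue in the upper half of the spectrum among sets of its size, up to an additive $O(\sqrt n)$. We do not lower the best known upper bound on the asymptotic rate of codes.
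\end{abstract}

\section{Introduction}

This note strengthens the spectral theorem from which Samorodnitsky \cite{Sam} derived the whole-cube bound of OpenAI \cite{OpenAI}, and determines the best rate bound that the theorem can give. {\it Our contribution}: The main new ingredient is Theorem~\ref{thm:FK}, which limits the number of large eigenvalues of an arbitrary subset of the cube. The first claim of Theorem~\ref{thm:main} adapts an argument of Alrabiah and Guruswami \cite{AG}. The second claim combines Theorem~\ref{thm:FK} with known bounds on codes.

Background on the rate-distance problem can be found in \cite{MRRW,Sal2}. We write $A(n,d)$ for the largest size of a subset of $\cube$ with pairwise distances at least $d$, and $R(\delta)=\limsup_n\frac1n\log_2A(n,\lfloor\delta n\rfloor)$. With $H$ the binary entropy function, the whole-cube bound is $R(\delta)\le\kappa_H(\delta)$, where
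\[
\kappa_H(\delta)=\inf_{\substack{0\le\beta<\alpha\le1/2\\ \Gamma_H(\alpha,\beta)>1-2\delta}}\big\{H(\alpha)-H(\beta)\big\},
\qquad
\Gamma_H(\alpha,\beta)=\frac{2(\alpha-\beta)(1-\alpha-\beta)}{\sqrt{\alpha(1-\alpha)}}.
\]
For $B\subseteq\cube$, let $\lam_1\ge\dots\ge\lam_{|B|}$ be the eigenvalues of the adjacency matrix $A_B$ of the induced subgraph, {\it repeated according to multiplicity}. Put $\lbar_m=(\lam_1+\dots+\lam_m)/m$. This number is nonnegative, as $\tr A_B=0$.

The theorem of \cite{Sam} says that if $B$ is connected and has a positive eigenvalue $\lam$ of multiplicity $m$, with $\lam^2/\lam_1\ge n-2d+1$, then every code $C$ of distance $d$ satisfies
\begin{equation}\label{eq:sam}
|C|\le2d\cdot\frac{|B|}{m}.
\end{equation}
We prove the following.

\begin{theorem}\label{thm:main}
Let $C\subseteq\cube$ have minimum distance at least $d$. Let $B\subseteq\cube$ span at least one edge, let $1\le m\le|B|$, and assume that $\theta:=\lbar_m^2/\lam_1>n-2d$.
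\begin{enumerate}
\item We have
\[
|C|\le\frac{2d}{\theta-(n-2d)}\cdot\frac{|B|}{m}.
\]
\item Fix $0<\delta<\frac12$ and $c<\kappa_H(\delta)-R(\delta)$. If $d=\lfloor\delta n\rfloor$ and $n\ge n_0(\delta,c)$, then
\[
|C|\le2^{-cn}\cdot\frac{|B|}{m}.
\]
This statement is false for every $c>\kappa_H(\delta)-R(\delta)$.
\end{enumerate}
\end{theorem}

The first claim contains (\ref{eq:sam}), and replaces the multiplicity of $\lam$ by the number of all eigenvalues that are at least $\lam$. The case $m=1$ goes back to \cite{FT,NS}. Prefactors of the same form appear in the finite bounds of \cite[Theorem 2.1]{GJL} and \cite[Theorem 2.11]{Sal1}, which concern constructions invariant under a group.

In the second claim $c$ can always be taken positive, since Gay, Jeronimo and Liu \cite[Theorem 1.2]{GJL} proved that $R(\delta)<\kappa_H(\delta)$ for all $0<\delta<\frac12$. For an explicit value, take any $c<\kappa_H(\delta)-R_D(\delta)$. Here $R_D$ is the rate of Delsarte's linear program, which Salmon \cite[Theorem 1.1]{Sal2} computed in terms of elliptic integrals. It satisfies $R\le R_D<\kappa_H$ on $(0,\frac12)$, by \cite{GJL} and \cite[Theorem 2.20]{Sal1}.

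The saving is uniform in $B$ because of the next inequality, which involves no code and has no error term.

\begin{theorem}\label{thm:FK}
Let $B\subseteq\cube$ and $1\le m\le|B|$. Define $0\le\beta\le\alpha\le\frac12$ by
\begin{equation}\label{eq:ab}
\lam_1=2n\sqrt{\alpha(1-\alpha)},\qquad \lam_1^2-\lbar_m^2=4n^2\beta(1-\beta).
\end{equation}
Then
\[
\frac{|B|}{m}\ge2^{\,n(H(\alpha)-H(\beta))}.
\]
\end{theorem}

Hamming balls show that the exponent is sharp for every fixed pair $\beta<\alpha$; see (\ref{eq:ball}) below. For $m=1$ we have $\beta=0$, and the inequality is the one in \cite{LSob}. We record two consequences.

\begin{corollary}\label{cor:limit}
If $d\le n/2$, and $B$ and $m$ satisfy the assumptions of Theorem~\ref{thm:main}, then $|B|/m\ge2^{\,n\kappa_H(d/n)}$.
\end{corollary}

\begin{corollary}\label{cor:balls}
There is an absolute constant $K$ with the following property. Let $B_a$ be a Hamming ball of integer radius $a\le n/2$, and let $B\subseteq\cube$ satisfy $|B|\le|B_a|$. Then
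\[
\lam_k(B)\le\lam_k(B_a)+K\sqrt n\qquad\text{for all }1\le k\le|B|/2.
\]
The term $K\sqrt n$ cannot be replaced by $o(\sqrt n)$ uniformly in $a$ and $k$.
\end{corollary}

The cube is bipartite, so this range of $k$ includes all the positive eigenvalues of $B$.

{\bf Discussion: The choice of $B$}.

Friedman and Tillich \cite{FT} asked how large $\lam_1$ can be for a set of given size; see \cite{LSob,BLL} for answers. In \cite{Sam} the question was extended to the other eigenvalues and their multiplicities, and the possibility was raised that another set $B$ in (\ref{eq:sam}) improves on $\kappa_H$.

The proof of (\ref{eq:sam}) produces a feasible solution of the dual Delsarte program. Hence \cite{Sal2} places the best exponent obtainable from (\ref{eq:sam}) somewhere between $R_D(\delta)$ and $\kappa_H(\delta)$. We know of no stronger earlier restriction. Corollary~\ref{cor:limit} shows that this exponent equals $\kappa_H(\delta)$, even under the weaker assumptions of Theorem~\ref{thm:main}. In particular, our results do not improve the bound $R\le R_D$, and no choice of $B$ in (\ref{eq:sam}) can reach it. Corollary~\ref{cor:balls} answers the question about the other eigenvalues, up to $O(\sqrt n)$: a single set is nearly extremal for all of them.

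\section{Proofs}

It is convenient to write the exponent in Theorem~\ref{thm:FK} directly in terms of eigenvalues, and in natural logarithms. For $0\le\mu\le\ell\le1$ let
\[
h(\ell)=\ln2\cdot H\Big(\frac{1-\sqrt{1-\ell^2}}2\Big),\qquad
\Phi(\ell,\mu)=h(\ell)-h\big(\sqrt{\ell^2-\mu^2}\big).
\]
The function $h$ is strictly increasing, and $h(2\sqrt{x(1-x)})=\ln2\cdot H(x)$. Thus Theorem~\ref{thm:FK} states that
\begin{equation}\label{eq:FK}
\ln\frac{|B|}m\ge n\,\Phi\Big(\frac{\lam_1}n,\frac{\lbar_m}n\Big).
\end{equation}

\begin{lemma}\label{lem:convex}
On the triangle $0\le\mu\le\ell\le1$, the function $\Phi$ is nonincreasing in $\ell$, nondecreasing in $\mu$, and jointly convex.
\end{lemma}

The proofs of all lemmas are deferred to Section~\ref{sec:rest}. We first deduce the corollaries from Theorem~\ref{thm:FK}.

\subsection{Proof of Corollary~\ref{cor:limit}}

Define $\alpha,\beta$ by (\ref{eq:ab}). Since $\theta>0$, we have $\beta<\alpha$. Moreover $\lbar_m^2=4n^2(\alpha-\beta)(1-\alpha-\beta)$, so $\Gamma_H(\alpha,\beta)=\theta/n>1-2d/n$. Therefore $H(\alpha)-H(\beta)\ge\kappa_H(d/n)$, and Theorem~\ref{thm:FK} applies. \qed

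\subsection{Proof of Corollary~\ref{cor:balls}}

We use the standard harmonic decomposition of the ball (see \cite{AS}). The matrix $A_{B_a}$ is orthogonally equivalent to a direct sum of matrices $M_0,\dots,M_a$, where $M_r$ occurs $\binom nr-\binom n{r-1}$ times. The matrix $M_r$ is indexed by $r,\dots,a$. It is symmetric and tridiagonal, has zero diagonal, and
\[
M_r(j-1,j)=\sqrt{(j-r)(n-r-j+1)}\ge\sqrt{q(j)-q(r)},\qquad\text{where } q(x)=x(n-x).
\]

Let $\lam=\lam_k(B)$. The spectrum of $B_a$ is symmetric about zero, so $\lam_k(B_a)\ge0$. We may therefore assume $\lam>K\sqrt n$, where $K\ge305$ is a large constant. Put
\[
L=\lceil\lam/\sqrt n\,\rceil,\qquad w=\frac n{n-2a+\sqrt n}.
\]
Then $K\le L\le2\lam/\sqrt n\le2\sqrt n$ and $\frac12\le w\le\sqrt n$.

We first bound $k$ from above. Since $|B|\le|B_a|\le2^{nH(a/n)}$, the case $m=1$ of (\ref{eq:FK}) gives $\lam_1(B)\le2\sqrt{q(a)}$. Hence there is a real $t\in[0,a]$ with $q(t)=q(a)-\lam^2/4$. Now (\ref{eq:FK}) with $m=k$, together with the monotonicity of $\Phi$, gives
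\begin{equation}\label{eq:k}
k\le|B_a|\cdot2^{-n(H(a/n)-H(t/n))}.
\end{equation}
Let $b$ be the least integer in $[0,a]$ with $q(b)\ge q(t)+Ln$. It exists because $Ln\le\lam^2/4$, and by minimality $q(b)\le q(t)+2Ln$. On $(0,n/2)$, the derivative of $n\ln2\cdot H(x/n)$ is $\ln\frac{n-x}x\ge\frac2nq'(x)$. It follows that $2^{nH(t/n)}\le e^{-2L}\,2^{nH(b/n)}$.

Multiplying ratios of consecutive binomial coefficients gives $\binom n{a-i}\le\binom na e^{-(i(n-2a)+i^2)/n}$. Summing over $i$,
\[
|B_a|\le\Big(1+\frac n{\max\{n-2a,\sqrt n\}}\Big)\binom na\le4w\binom na.
\]
By Stirling's formula, for $0\le j\le n/2$ the coefficient $\binom nj$ is within absolute constant factors of $2^{nH(j/n)}/\sqrt{j+1}$. Substituting these estimates in (\ref{eq:k}), and using $b\le a$, we get for large enough $K$
\begin{equation}\label{eq:k2}
k\le O(1)\cdot we^{-2L}\binom nb\le J\binom nb,\qquad\text{where } J=\lceil w/L\rceil.
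\end{equation}

Next we find this many large eigenvalues of $B_a$. Let $s=J(L+1)$, so that $s\le2(w+L)\le6\sqrt n$. Then
\[
q(a)-q(a-s)=s(n-2a+s)\le2(w+L)\cdot\frac{6n}w\le36Ln.
\]
The function $q$ increases on $(-\infty,n/2]$. So for $a-s\le j\le a$ and $r\le b$,
\[
q(j)-q(r)\ge\frac{\lam^2}4-38Ln\ge\frac{(\lam-304\sqrt n)^2}4>0.
\]
In particular $a-s>b$. Choose $J$ intervals of $L$ consecutive integers in $[a-s,a]$, with an unused integer between any two of them. For each $r\le b$, the indicator of each interval has Rayleigh quotient at least
\[
(1-1/L)(\lam-304\sqrt n)\ge\lam-305\sqrt n
\]
with respect to $M_r$. No nonzero entry of $M_r$ joins two different intervals, so the same bound holds on the span of the $J$ indicators. The multiplicities of $M_0,\dots,M_b$ add up to $\binom nb$. By (\ref{eq:k2}) and the min-max principle, $\lam_k(B_a)\ge\lam-305\sqrt n$.

For the last assertion take $a=1$ and $n\ge4$, so that $\lam_2(B_1)=0$. Let $B$ consist of two stars with antipodal centers and $\lfloor(n-1)/2\rfloor$ leaves each. Then $4\le|B|\le|B_1|$ and $\lam_2(B)=\sqrt{\lfloor(n-1)/2\rfloor}$. \qed

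\subsection{Proof of Theorem~\ref{thm:FK}}

Let $P$ be the orthogonal projection onto the span of orthonormal eigenvectors of $A_B$ belonging to $\lam_1,\dots,\lam_m$. Let $\rho=P/m$, extended by zeros to a matrix indexed by $\cube$. It is positive semidefinite and has trace $1$. The vector $u(S)=\sqrt{\rho(S,S)}$ is a unit vector supported on $B$, and $|\rho(S,T)|\le u(S)u(T)$. Summing over ordered pairs of adjacent points, we have
\begin{equation}\label{eq:two}
\sum_{S\sim T}|\rho(S,T)|\ge\frac{\tr(A_BP)}m=\lbar_m,\qquad\sum_{S\sim T}u(S)u(T)\le\lam_1.
\end{equation}

For a positive semidefinite matrix $\tau$, let $\Ent(\tau)=-\tr(\tau\ln\tau)$, and let $\diag\tau$ be its diagonal part. Then $\Ent(\rho)=\ln m$ and $\Ent(\diag\rho)\le\ln|B|$. We bound the difference of these entropies by a sum over the edges of the cube. For an edge $e=\{S,T\}$ put
\[
w_e=u(S)^2+u(T)^2,\qquad\ell_e=\frac{2u(S)u(T)}{w_e},\qquad\mu_e=\frac{2|\rho(S,T)|}{w_e}.
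\]
Edges with $w_e=0$ are omitted throughout. Note that $0\le\mu_e\le\ell_e\le1$.

\begin{lemma}\label{lem:edges}
$\Ent(\diag\rho)-\Ent(\rho)\ge\sum_ew_e\,\Phi(\ell_e,\mu_e)$.
\end{lemma}

Every point lies on $n$ edges of the cube, so $\sum_ew_e=n$. Let $\ell=\frac1n\sum_ew_e\ell_e$ and $\mu=\frac1n\sum_ew_e\mu_e$. By (\ref{eq:two}), $\lbar_m/n\le\mu\le\ell\le\lam_1/n$. Applying Lemma~\ref{lem:edges}, then the convexity of $\Phi$, and then its monotonicity, we obtain
\[
\ln\frac{|B|}m\ge\sum_ew_e\,\Phi(\ell_e,\mu_e)\ge n\,\Phi(\ell,\mu)\ge n\,\Phi\Big(\frac{\lam_1}n,\frac{\lbar_m}n\Big).
\]
This is (\ref{eq:FK}). \qed

We add a remark on the origin of this argument. Splitting an entropy over edges and applying Jensen's inequality is the method of \cite{LSob} for a single function. To handle a subspace, we use the quantity $\Ent(\diag\rho)-\Ent(\rho)$, known as the relative entropy of coherence \cite{BCP}. Lemma~\ref{lem:edges} is a conditional form of its superadditivity \cite{XLF}. A single edge corresponds to the mixed-qubit channel of \cite{AG}, whose bound was identified with $\kappa_H$ in \cite{GJL,Barg}. The joint convexity of $\Phi$ is what prevents a gain from mixing edges of different kinds.

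\subsection{Proof of Theorem~\ref{thm:main}}

We start with the second claim. The function $\kappa_H$ is nonincreasing, so Corollary~\ref{cor:limit} gives $|B|/m\ge2^{n\kappa_H(\delta)}$. Since $R(\delta)<\kappa_H(\delta)-c$, we have $A(n,d)\le2^{n(\kappa_H(\delta)-c)}$ for $n\ge n_0(\delta,c)$. Together these give $|C|\le2^{-cn}|B|/m$.

For sharpness, fix $0\le\beta<\alpha\le\frac12$. Let $B$ be the ball of radius $\lfloor\alpha n\rfloor$, and let $m=\binom nb-\binom n{b-1}$ with $b=\lfloor\beta n\rfloor$. By \cite{AS} and \cite[Section 2.1]{Sam},
\begin{equation}\label{eq:ball}
\begin{aligned}
&\lam_1=2n\sqrt{\alpha(1-\alpha)}+o(n),\qquad\lam_m\ge2n\sqrt{(\alpha-\beta)(1-\alpha-\beta)}-o(n),\\
&|B|/m=2^{\,n(H(\alpha)-H(\beta))+o(n)}.
\end{aligned}
\end{equation}
If $c>\kappa_H(\delta)-R(\delta)$, we can choose $\alpha,\beta$ with $\Gamma_H(\alpha,\beta)>1-2\delta$ and $H(\alpha)-H(\beta)-c<R(\delta)$. Then $\theta>n-2d$ for all large $n$, while $A(n,d)>2^{-cn}|B|/m$ for infinitely many $n$.

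We turn to the first claim, for which we need a known convexity property \cite{Lieb}.

\begin{lemma}\label{lem:Q}
The function $Q(X,Y)=\tr(XY^{-1/2}XY^{-1/2})$ is jointly convex in a real symmetric matrix $X$ and a real positive definite matrix $Y$.
\end{lemma}

Keep $\rho$ and $u$ from the previous subsection, and let $N=|C|\ge1$. For $x\in\cube$, let $D_x$ be the diagonal matrix with entries $(-1)^{\sum_ix_iS_i}$, and let $\rho_x=D_x\rho D_x$. Define
\[
\sigma=\frac1N\sum_{x\in C}\rho_x,\qquad
p(x,y)=\frac1{N^2}\tr\big(\rho_x\sigma^{-1/2}\rho_y\sigma^{-1/2}\big)\quad(x,y\in C).
\]
The inverse is taken on the range of $\sigma$, which contains the range of $\rho_x$ for each $x\in C$. The numbers $p(x,y)$ are nonnegative, and their sum is $\tr\sigma=1$. Since $\rho_x\preceq I/m$,
\[
\sum_{x\in C}p(x,x)\le\frac1{N^2m}\sum_{x\in C}\tr\big(\sigma^{-1/2}\rho_x\sigma^{-1/2}\big)=\frac{\operatorname{rank}\sigma}{Nm}\le\frac{|B|}{Nm}.
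\]
Distinct codewords are at distance at least $d$, and therefore
\begin{equation}\label{eq:upper}
\sum_{x,y\in C}p(x,y)\,(n-2|x+y|)\le n-2d+2d\cdot\frac{|B|}{Nm}.
\end{equation}

It remains to show that the left side is at least $\theta$. Fix a coordinate $i$, and let $X=\frac1N\sum_{x\in C}(-1)^{x_i}\rho_x$. Then
\[
\sum_{x,y\in C}p(x,y)(-1)^{x_i+y_i}=\lim_{\epsilon\downarrow0}Q(X,\sigma+\epsilon I).
\]
The function $Q$ takes the same value on all the pairs
\[
\big((-1)^{z_i}D_zXD_z,\ D_z\sigma D_z+\epsilon I\big),\qquad z\in\cube.
\]
By orthogonality of characters, the average of these pairs is $(X',\diag\rho+\epsilon I)$, where $X'(S,T)=\rho(S,T)$ if $S$ and $T$ differ exactly in coordinate $i$, and $X'(S,T)=0$ otherwise. Lemma~\ref{lem:Q} gives $Q(X,\sigma+\epsilon I)\ge Q(X',\diag\rho+\epsilon I)$. Letting $\epsilon\downarrow0$ and summing over $i$,
\[
\sum_{x,y\in C}p(x,y)\,(n-2|x+y|)\ge\sum_{S\sim T}\frac{\rho(S,T)^2}{u(S)u(T)}
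\ge\frac{\big(\sum_{S\sim T}|\rho(S,T)|\big)^2}{\sum_{S\sim T}u(S)u(T)}\ge\theta.
\]
Pairs with $u(S)u(T)=0$ have $\rho(S,T)=0$ and are left out. The second step is the Cauchy-Schwarz inequality, and the third is (\ref{eq:two}). Comparison with (\ref{eq:upper}) proves the claim. \qed

The distribution $p$ is that of the pretty good measurement. Its use for bounding codes, and the comparison with a one-coordinate problem, are due to \cite{AG}, where the states are tensor powers. Averaging over the translates of the code lets us treat an arbitrary $\rho$. This is why an average of eigenvalues can take the place of the eigenvector equation used in \cite{Sam}.

\section{Proofs of the remaining claims}\label{sec:rest}

\subsubsection*{Proof of Lemma~\ref{lem:convex}}

By continuity it is enough to consider $0<\mu<\ell<1$. For $0\le y<1$ let
\[
f(y)=\sum_{k\ge0}\frac{y^k}{2k+1},\qquad
g(y)=\sum_{k\ge0}\frac{y^k}{2k+3}=\int_0^1\frac{s^2\,ds}{1-ys^2}.
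\]
Comparing coefficients gives $f=1+yg$ and $g=f-2(1-y)f'$. Differentiating the entropy gives $h'(\ell)=\ell f(1-\ell^2)$, and hence $h''(\ell)=g(1-\ell^2)$.

We need two facts about these functions. First, $1/g$ is concave. This is equivalent to $2(g')^2\le gg''$, which is the Cauchy-Schwarz inequality
\[
\Big(\int_0^1\frac{s^4\,ds}{(1-ys^2)^2}\Big)^2\le\int_0^1\frac{s^2\,ds}{1-ys^2}\cdot\int_0^1\frac{s^6\,ds}{(1-ys^2)^3}.
\]
Second, $g'/g\le2f'/f$. Indeed, $f=1+yg$ gives $2f'g-g'f=2g^2+ygg'-g'$. The coefficient of $y^k$ in $g^2$ is
\[
c_k=\sum_{i+j=k}\frac1{(2i+3)(2j+3)}\ge\frac{k+1}{(k+3)^2}.
\]
So the coefficient of $y^k$ in $2g^2+ygg'-g'$ is
\[
\Big(2+\frac k2\Big)c_k-\frac{k+1}{2k+5}\ge\frac{(k+1)(k+2)}{2(k+3)^2(2k+5)}>0.
\]

Now put $y_0=1-\ell^2$ and $y=y_0+\mu^2$. Below, $f$, $g$ and their derivatives are evaluated at $y$ unless another argument is shown. We have
\[
\Phi_\ell=\ell\,\big(f(y_0)-f\big)\le0,\qquad\Phi_\mu=\mu f\ge0,
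\]
which proves the monotonicity. The second derivatives are
\[
\Phi_{\ell\ell}=g(y_0)-f+2\ell^2f',\qquad\Phi_{\ell\mu}=-2\ell\mu f',\qquad\Phi_{\mu\mu}=f+2\mu^2f'>0.
\]
Using $\ell^2-\mu^2=1-y$ and $g=f-2(1-y)f'$, we find
\[
\Phi_{\ell\ell}\Phi_{\mu\mu}-\Phi_{\ell\mu}^2=g(y_0)\,(f+2\mu^2f')-fg.
\]
The concave function $1/g$ lies below its tangent at $y$. Together with the second fact, this gives
\[
\frac g{g(y_0)}\le1+\mu^2\,\frac{g'}g\le1+2\mu^2\,\frac{f'}f.
\]
Hence the determinant is nonnegative, and the Hessian is positive semidefinite. \qed

\subsubsection*{Proof of Lemma~\ref{lem:edges}}

Let $\mathcal D(\tau\|\tau')=\tr\tau(\ln\tau-\ln\tau')$ be the relative entropy of two positive semidefinite matrices of trace $1$, where the range of $\tau'$ contains that of $\tau$. We use Lindblad's theorem \cite{Lind}: $\mathcal D$ does not increase when the same completely positive trace-preserving map is applied to both arguments.

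For $U\subseteq[n]$, let $\Delta_U\tau$ be obtained from $\tau$ by setting to zero the entries $(S,T)$ for which $S$ and $T$ differ somewhere in $U$. Equivalently, $\Delta_U\tau$ is the average of $D_z\tau D_z$ over all $z$ supported in $U$. Thus $\Delta_U$ is completely positive and trace-preserving, the range of $\Delta_U\tau$ contains that of $\tau$, and $\Delta_U\Delta_V=\Delta_{U\cup V}$. The logarithm of $\Delta_U\tau$, taken on its range, is block diagonal with the same blocks as $\Delta_U\tau$. It therefore has the same trace against $\tau$ as against $\Delta_U\tau$, and so
\[
\mathcal D(\tau\|\Delta_U\tau)=\Ent(\Delta_U\tau)-\Ent(\tau).
\]
Let $\tau_i=\Delta_{\{1,\dots,i\}}\rho$, so that $\tau_0=\rho$ and $\tau_n=\diag\rho$. Applying Lindblad's theorem to the map $\Delta_{[n]\setminus\{i\}}$,
\begin{align*}
\Ent(\tau_i)-\Ent(\tau_{i-1})=\mathcal D(\tau_{i-1}\|\tau_i)
&\ge\mathcal D\big(\Delta_{[n]\setminus\{i\}}\rho\,\big\|\diag\rho\big)\\
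&=\Ent(\diag\rho)-\Ent\big(\Delta_{[n]\setminus\{i\}}\rho\big).
\end{align*}
The matrix $\Delta_{[n]\setminus\{i\}}\rho$ is a direct sum of $2\times2$ blocks, one for each edge $e$ in direction $i$. The block of $e$ has trace $w_e$ and determinant $w_e^2(\ell_e^2-\mu_e^2)/4$. Its entropy is therefore $-w_e\ln w_e+w_eh\big(\sqrt{\ell_e^2-\mu_e^2}\big)$, while the entropy of its diagonal part is $-w_e\ln w_e+w_eh(\ell_e)$. So the last displayed difference is the sum of $w_e\Phi(\ell_e,\mu_e)$ over the edges in direction $i$. Summing over $i$ proves the lemma. \qed

\subsubsection*{Proof of Lemma~\ref{lem:Q}}

The map $Z\mapsto Y^{1/2}ZY^{1/2}$ is a positive definite operator on the space of symmetric matrices. Completing the square gives
\[
Q(X,Y)=\max_{Z=Z^t}\Big\{2\tr(XZ)-\tr\big(ZY^{1/2}ZY^{1/2}\big)\Big\}.
\]
The Wigner-Yanase-Lieb concavity theorem \cite{Lieb} states that $\tr(ZY^{1/2}ZY^{1/2})$ is concave in $Y$ for each symmetric $Z$. Hence $Q$ is a maximum of jointly convex functions of $(X,Y)$. \qed

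\end{document}
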